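\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Gm}{\mathbf K}
\newcommand{\EXP}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ba}{\bar\alpha}
\newcommand{\ex}{\mathfrak e_\alpha}
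\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Tr}{Tr}

\title{Radial Kernels Learn Analytic Operators\\ at One of Three Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider kernel ridge regression for analytic operators whose inputs are
infinite-dimensional and are described to accuracy $n^{-\alpha}$ by $n$
degrees of freedom. For noiseless data we determine the worst-case learning
exponent of every radial kernel. Only three values occur. Analytic kernels
with a fixed length scale have exponent $0$. Matérn kernels of all orders have
exponent $\alpha/(2\alpha+1)$, however the length scale is tuned. An explicit
class of non-analytic Gevrey kernels has exponent $\alpha$, which no algorithm
exceeds. One fixed kernel is optimal for all $\alpha$, and the Gaussian kernel
$e^{-t|x-x'|^2}$, $t\geq1$, is optimal for $N$ samples exactly when
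$\log N\ll t\ll(\log N)^{2\alpha+1}$. The upper bounds require neither
independent coordinates nor knowledge of a parametrization. They hold in
probability for arbitrary input laws of this regularity, and in mean square
for uniform affine models. For elliptic equations with $C^s$ coefficients in
$d$ dimensions they give the exponent $s/d$, with the solver error entering
additively.
\end{abstract}

\noindent\textbf{Keywords.} operator learning, kernel ridge regression, radial
kernels, analytic operators, Gevrey classes, parametric elliptic PDEs

\smallskip
\noindent\textbf{AMS subject classifications.} 68Q32, 46E22, 41A25, 65D40

\section{Introduction}

Solutions of many partial differential equations (PDEs) depend analytically on
the coefficients. This is the best understood reason why solution operators
can be learned at algebraic rates although their inputs are functions
\cite{CDS,BFN}. Kernel ridge regression is among the simplest ways to learn
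them. It does well in practice with ordinary radial kernels, evaluated at the
distance between input functions \cite{BDHO}.

Alberti, Holzleitner, Rosasco and Santacesaria \cite{AHRS} asked which kernel
suits a target of given regularity. They treat finitely many parameters, drawn
from a density bounded above and below. They obtain stretched-exponential
rates for a Szegö kernel adapted to the equation, and algebraic rates for
Matérn kernels that improve with the order. They also prove that nonzero
elliptic solution operators never lie in the Gaussian reproducing kernel
Hilbert space (RKHS), so the Gaussian kernel falls outside their analysis. The
case of infinitely many parameters is left aside. This raises three questions:
\begin{itemize}
\item Which kernels learn analytic operators at the best possible rate when
the input is infinite-dimensional?
\item Does non-membership in the Gaussian RKHS obstruct learning, or only its
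analysis?
\item Must the learner know the coordinates, the anisotropy or the law of the
input?
\end{itemize}
We answer them for all kernels that depend only on the distance between inputs
in a Hilbert space. The inputs enter through a single number $\alpha>0$, their
order of linear approximability.

Our first contribution is a classification. Every radial kernel has learning
exponent $0$, $\alpha/(2\alpha+1)$ or $\alpha$, and two explicit conditions on
its mixing measure decide which. The outcome differs sharply from the
finite-dimensional one. The optimal kernels for analytic targets are not
analytic. The order of a Matérn kernel has no effect on its exponent, which
stays below the Monte Carlo exponent $1/2$. A fixed Gaussian kernel fails to
learn the example of \cite{AHRS} at any algebraic rate, once that example is
placed in an infinite-dimensional input space.

Our second contribution is a distribution-free bound with the optimal exponent
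$\alpha$. Since linear targets already force this exponent, analytic operators
are as easy to learn as linear ones, up to a factor $N^\varepsilon$. The law of
the input need not have a density, independent coordinates or convex support.
One kernel, with a regularization parameter computed from the Gram matrix,
achieves this for all $\alpha$ at once.

Our third contribution concerns elliptic PDEs. Their solution operators are
analytic in the $L^\infty$ norm, whereas kernels are usually evaluated at the
$L^2$ distance. The theory allows this mismatch. It covers Hölder and
log-normal coefficients, and the test problem of \cite{AHRS} with infinitely
many parameters.

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:kernels}
describes the kernels. Section~\ref{sec:approx} approximates analytic
operators in Gaussian spaces. The main results are stated in
Section~\ref{sec:overview}, and the upper and lower bounds are proved in
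Sections~\ref{sec:error} and~\ref{sec:lower}. Two technical estimates are
proved in the appendices.

\subsection{Related work}

\paragraph{Analytic (holomorphic) operators}
Dimension-independent polynomial approximation rates are due to Cohen, DeVore
and Schwab \cite{CDS}. Adcock, Dexter and Moraga \cite{ADM1,ADM2} attain them,
up to logarithms, from independent samples. For coordinates of size $j^{-s}$,
$s>1$, their exponent is $s-1/2$. Their methods work in given coordinates,
whose law is a product measure or comparable to one. General laws on a Hilbert
cube are allowed in \cite{RWZ}, with noisy data and exponents below $1/2$; see
\cite{HWZ} for minimax bounds under noise. On that cube our exponent is
$s-1/2$, for every law and every $s>1/2$, if the target is analytic in the
Hilbert norm. Holomorphy in $\ell^1$-type neighborhoods, as in
\cite{ADM1,ADM2,HWZ}, is a weaker hypothesis. Under it our theorem gives only
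$s-1$, so it does not contain those results.

\paragraph{Radial kernels}
The bounds of \cite{BDHO} involve fill distances and deteriorate with the
input dimension. Dimension-independent rates for Gaussian kernels are known
for targets inside the RKHS \cite{FHW}. Agarwala et al.\ \cite{ADPZ} observed
that norm-based upper bounds for analytic targets are poor for the Gaussian
kernel. In finite dimension, van der Vaart and van Zanten \cite{VZ} learn
analytic functions by rescaling Gaussian kernels logarithmically. Karvonen and
Oates \cite{KO} argue against analytic kernels on grounds of calibration and
conditioning, and discuss Gevrey kernels as an alternative. We know of no
earlier classification by learning rate for infinite-dimensional inputs.

\paragraph{Techniques}
Localizing in finitely many coordinates and expanding in the others is an idea
of Cohen and DeVore \cite{CD}. Gaussian approximate partitions of unity are
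studied in \cite{MS}. Our leave-one-out argument is of the type used in
\cite{FW,MVZ}. The lower bounds build on the observation that the
high-frequency part of a kernel acts as a ridge \cite{LR,GMMM}.

\section{Setting}\label{sec:setting}

\subsection{Operator learning}

Let $\X$ and $\Y$ be real separable Hilbert spaces with norms $|\cdot|$ and
$\norm{\cdot}$. The training inputs $X_1,\dots,X_N$ and the test input $X_0$
are independent with law $\mu$ on $\X$. The target is a $\Y$-valued map $F_*$.
We observe $y_i=F_h(X_i)$, where the measurable map $F_h$ models a numerical
solver and satisfies $\norm{F_h-F_*}\leq h\leq1$ pointwise. Noiseless data
correspond to $h=0$.

For a scalar kernel $k$, let $\norm{\cdot}_k$ be the norm of the vector-valued
RKHS $\Hs_k\otimes\Y$. Minimizing
$N^{-1}\sum_i\norm{y_i-G(X_i)}^2+\lambda\norm G_k^2$ gives
\[
\hat F_\lambda(x)=\sum_{i=1}^N\bigl[(\Gm+N\lambda)^{-1}\mathbf k(x)\bigr]_i\,y_i,
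\qquad \Gm=(k(X_i,X_{i'}))_{i,i'},\quad \mathbf k(x)=(k(x,X_i))_i .
\]
We allow $\lambda=0$ when $\Gm$ is invertible. We write $Z_N=O_\Prob(z_N)$ if
$Z_N/z_N$ is bounded in probability.

\subsection{Infinite-dimensional inputs}

We distinguish the norm used by the kernel from the norm in which the target
is analytic.

\begin{assumption}[Input space]\label{as:space}
There is a Banach space $\B\subseteq\X$ with $|x|\leq\norm x_\B$. There are an
orthonormal basis $(e_j)$ of $\X$, a partition of its indices into nonempty
blocks $I_0,I_1,\dots$, and constants $q>1$, $C_0\geq1$, such that
$\norm{e_j}_\B\leq C_0$ and $\#I_l\leq C_0q^l$.
\end{assumption}

Write $x_j=\langle x,e_j\rangle$ and $x^{(l)}=\sum_{j\in I_l}x_je_j$. For
$\alpha>0$ set
\[
[x]_\alpha=\sup_{l\geq0}q^{\alpha l}\norm{x^{(l)}}_\B,
\qquad \ba=2\alpha+1 .
\]
The inputs are \emph{bounded of order $\alpha$} if $[x]_\alpha\leq R_0$ for
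$\mu$-almost every $x$. They are \emph{sub-Gaussian of order $\alpha$} if
$\mu([x]_\alpha>u)\leq2e^{-u^2/R_0^2}$ for all $u>0$. Here $R_0\geq1$ is a
constant. The estimator uses neither $\B$ nor the basis.

\begin{example}\label{ex:cube}
Let $\B=\X$. Every law on a bounded set with Kolmogorov widths
$O(n^{-\alpha})$ is bounded of order $\alpha$: adapt the basis to the nested
sums of near-optimal subspaces of dimensions $2^l$. The basic example is the
\emph{Hilbert cube} law $\mu_R$ of
\[
x=\sum_{j\geq1}b_j\xi_je_j,\qquad b_j=Rj^{-\alpha-1/2},
\]
with $\xi_j$ independent and uniform on $[-1,1]$. With $q=2$ and
$I_l=\{2^l\leq j<2^{l+1}\}$ we have $[x]_\alpha\leq R$.
\end{example}

\subsection{Analytic (holomorphic) operators}

Fix a norm on the complexification $\B_{\mathbb C}$ that extends the norm of
$\B$ and dominates that of $\X_{\mathbb C}$. For $\K\subseteq\B$, let $\K_r$
be the open $r$-neighborhood of $\K$ in $\B_{\mathbb C}$.

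\begin{assumption}[Analytic target]\label{as:target}
There are a set $\K\subseteq\B$ with $\mu(\K)=1$ and constants $0<r\leq1$,
$M_0>0$, such that $F_*$ extends to a holomorphic map
$\K_r\to\Y_{\mathbb C}$ with $\norm{F_*(z)}\leq M_0\exp(M_0\norm z_\B)$.
\end{assumption}

If $\K$ is bounded, the growth condition just says that the extension is
bounded. Assumptions~\ref{as:space} and~\ref{as:target} are in force
throughout.

\begin{definition}[Learning exponent]
Consider a kernel, or a sequence of kernels indexed by $N$. Its
\emph{learning exponent} $\ex$ is the supremum of all $\beta\geq0$ with the
following property. For every problem with bounded inputs of order $\alpha$
and $h=0$, some choice of $\lambda\geq0$ as a function of the training data
gives
\[
\norm{F_*(X_0)-\hat F_\lambda(X_0)}=O_\Prob(N^{-\beta}).
\]
\end{definition}

The rule for $\lambda$ may depend on the problem, so our lower bounds hold
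even under oracle tuning.

\section{Radial kernels and their spaces}\label{sec:kernels}

\subsection{Mixtures of Gaussian kernels}

A \emph{radial kernel} is a kernel $k(x,x')=\phi(|x-x'|^2)$ that is positive
semidefinite on infinite-dimensional Hilbert space, with $\phi$ continuous and
nonconstant and $\phi(0)=1$. By Schoenberg's theorem \cite{Sch}, these are
exactly the mixtures
\[
k=\int_0^\infty k_t\dd\rho(t),\qquad k_t(x,x')=e^{-t|x-x'|^2},
\]
where $\rho\neq\delta_0$ is a probability measure on $[0,\infty)$. We call $t$
the bandwidth. The classification depends on two conditions:
\begin{align}
&\text{for every }\delta>0,\quad
\rho\bigl([T,\delta T^{\ba}]\bigr)\geq e^{-\delta T}\ \text{ for all large }T;
\tag{S}\label{S}\\
&\text{for every }A>0,\quad
\int\exp\bigl(At^{1/\ba}\bigr)\dd\rho(t)<\infty. \tag{G}\label{G}
\end{align}
Condition \eqref{S} asks for enough short length scales. It holds if $\rho$
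has a density of the form $e^{-o(t)}$. It fails if $\phi$ is analytic at $0$,
since $\rho$ then has an exponential moment. Condition \eqref{G} is a Gevrey
condition. Since $|\phi^{(n)}(0)|=\int t^n\dd\rho$, it says that
$|\phi^{(n)}(0)|=O(\varepsilon^nn!^{\ba})$ for every $\varepsilon>0$.

\subsection{Examples of kernels}

\paragraph{Analytic kernels}
Gaussian kernels and inverse multiquadrics violate \eqref{S}.

\paragraph{Matérn kernels}
The Matérn kernel of order $\nu>0$ and scale $\sigma>0$ has mixing density
\begin{equation}\label{eq:matern}
\sigma^\nu t^{-\nu-1}e^{-\sigma/t}/\Gamma(\nu).
\end{equation}
It satisfies \eqref{S} and violates \eqref{G}.

\paragraph{Gevrey kernels}
The density $t^{-1/2}e^{-2\sqrt t}$ gives
$\phi(u)=\sqrt{\pi/u}\,e^{1/u}\operatorname{erfc}(u^{-1/2})$, which satisfies
both conditions when $\alpha>1/2$. The kernel $k_*$ with
\[
\mathrm d\rho(t)\propto\exp\bigl(-t/\log(e+t)\bigr)\dd t
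\]
satisfies both conditions for every $\alpha>0$.

\subsection{Gaussian spaces}

For a bounded positive sequence $\mathbf t=(t_j)$, put
$k_{\mathbf t}(x,x')=\exp(-\sum_jt_j(x_j-x'_j)^2)$. For a polynomial
$p=\sum_\nu p_\nu x^\nu$ in finitely many coordinates, put
\[
\norm p_{\mathbf t}^2=\sum_\nu\norm{p_\nu}^2\prod_j\frac{\nu_j!}{(2t_j)^{\nu_j}} .
\]
We write $\preceq$ for the positive semidefinite order on kernels and
matrices. It is preserved by pointwise products of positive semidefinite
kernels.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}[label=(\roman*)]
\item For $w\in\X$, the map $x\mapsto k_{\mathbf t}(x,w)p(x-w)$ has
$k_{\mathbf t}$-norm, and hence supremum norm, at most $\norm p_{\mathbf t}$.
\item If $p'$ is scalar, then
$\norm{pp'}_{\mathbf t}\leq2^{\deg p+\deg p'}\norm p_{\mathbf t}\norm{p'}_{\mathbf t}$.
\item If $t_j\leq t$, with equality for all but finitely many $j$, then
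$\norm G_{k_t}^2\leq\norm G_{k_{\mathbf t}}^2\prod_j(t/t_j)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), translate to $w=0$ and expand the factor $\exp(2\sum t_jx_jx_j')$ of
the kernel in monomials. For (ii), the coefficient of $x^\nu$ in $pp'$ is a
sum of at most $2^{|\nu|}$ terms $p_{\nu'}p'_{\nu-\nu'}$, and
$\nu!\leq2^{|\nu|}\nu'!(\nu-\nu')!$. Now apply the Cauchy--Schwarz inequality.
For (iii), comparing Fourier transforms on $\mathbb R$ gives
$k_{t_j}\preceq(t/t_j)^{1/2}k_t$ in one variable. Multiply these inequalities.
\end{proof}

\section{Gaussian spaces for analytic operators}\label{sec:approx}

Analytic operators need not lie in a Gaussian space. We show that they can be
approximated there to accuracy about $n^{-\alpha}$ with squared norm about
$n$. This is the same trade-off as for the identity map in the space of the
linear kernel. For bounded inputs, take $D=1$ below.

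\begin{theorem}[Approximation of analytic operators]\label{thm:approx}
Let $0<\beta<\alpha$, $\varepsilon>0$, $R_1\geq1$ and $0<r\leq1$. There are
$A,\delta,m_0>0$, depending only on these numbers and on $q,C_0$, with the
following property. Let $m\geq m_0$ be an integer and suppose that
\begin{equation}\label{eq:window}
1\leq D\leq \frac m{(\log m)^2},\qquad 1\leq R\leq R_1D^{\alpha-1/2},\qquad
ADm\leq t\leq\frac{\delta m^{\ba}}{R^2}.
\end{equation}
Let $\K\subseteq\{[x]_\alpha\leq R\}$, and let $F\colon\K\to\Y$ extend
holomorphically to $\K_r$ with $\norm F\leq M$. Then there is $G$ with
\[
\sup_\K\norm{F-G}\leq Mq^{(3\varepsilon-\beta)m},\qquad
\norm G_{k_t}^2\leq M^2q^{(1+3\varepsilon)m}.
\]
\end{theorem}

\begin{proof}
We first choose a large integer $L$, then $A\geq2$ large and $\delta\leq1$
small, and finally $m_0$. Constants $C$ do not depend on
$L,A,\delta,m,D,R,t$. Constants $C_L$ may depend on $L$.

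\emph{Step 1: weights and bandwidths.}
Set $J=\max\{D,(tR^2)^{1/\ba}\}$, so that $J\leq\delta^{1/\ba}m$ for large
$m$. Let $l_0=\lfloor\log_qD\rfloor$ and $l_1=\lfloor\log_qJ\rfloor$. Give
each $j\in I_l$ the two weights
\[
\ell_j=\max\{L,l-l_0\},\qquad \ell'_j=\max\{L,l-l_1\}\leq\ell_j .
\]
The blocks with $l\leq l_0+L$ form the \emph{head}. They span a space $E$ of
dimension $n\leq C_LD$. The other blocks form the \emph{tail}, and we write
$x=u+v$ with $u\in E$ and $v\perp E$. Define bandwidths in $[Dm,t]$ by
\[
t_j=t/2\ \text{ in the head},\qquad
t_j=\max\bigl\{Dm,\ t\min(1,q^{\ba(l-l_1)})\bigr\}\ \text{ in the tail}.
\]
For $\zeta\in\mathbb C$ put
\[
\Delta_\zeta x=\sum_j\zeta^{\ell_j}x_je_j,\qquad
Q_\zeta(x)=\sum_{j\text{ in the tail}}t_j\zeta^{2\ell'_j}x_j^2 .
\]
Let $x\in\K$ and $|\zeta|\leq q^\beta$. Summing geometric series over the
blocks gives
\begin{align*}
\norm{\Delta_\zeta v}_\B&\leq CRD^{-\alpha}q^{-(\alpha-\beta)L},\\
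|Q_\zeta(x)|&\leq CmR^2D^{1-2\alpha}q^{-2(\alpha-\beta)L}+C_LtR^2J^{-2\alpha}.
\end{align*}
In the second line we bounded the maximum in $t_j$ by a sum. We used
$\ell'_j\leq\ell_j$ for its first term and $\ell'_j\leq L+(l-l_1)_+$ for its
second. Now $R^2D^{1-2\alpha}\leq R_1^2$ and $tR^2J^{-2\alpha}\leq J$. For
large $L$ and small $\delta$ we therefore have
\begin{equation}\label{eq:small}
\norm{\Delta_\zeta v}_\B\leq r/4,\qquad |e^{Q_\zeta(x)}|\leq q^{\varepsilon m}.
\end{equation}
With $\theta=q^{-1-\varepsilon}$, the bound $\#I_l\leq C_0q^l$ also gives
\begin{equation}\label{eq:counts}
\sum_j\theta^{\ell_j}\leq CD,\qquad \sum_j\theta^{\ell'_j}\leq CJ,\qquad
\sum_{j\text{ in the tail}}\log(t/t_j)\leq CJ .
\end{equation}

\emph{Step 2: local polynomials.}
Put $\tau=r/(4C_0q^{\beta L}\sqrt n)$. Let $W$ be the set of $w\in E$ such
that $|u-w|<\tau$ for some $x=u+v\in\K$. For such a pair $(x,w)$, the bound
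$\norm{u-w}_\B\leq C_0\sqrt n\,|u-w|$ and \eqref{eq:small} give
$\norm{\Delta_\zeta(x-w)}_\B<r/2$ for $|\zeta|\leq q^\beta$. Taking $\zeta=1$
shows that $w\in\K_{r/2}$. Hence $w+\Delta_\zeta(x-w)\in\K_r$.

For $w\in W$, expand at $\zeta=0$,
\[
F(w+\Delta_\zeta y)=\sum_{i\geq0}\zeta^ip_i(y),\qquad
e^{Q_\zeta(y)}=\sum_{i\geq0}\zeta^ip_i'(y),
\qquad\text{and set}\quad P_w=\sum_{i+i'\leq m}p_ip'_{i'} .
\]
Both $p_i$ and $p'_i$ are polynomials of degree at most $i/L$ in finitely many
coordinates. For $y=x-w$, the product of the two expanded functions is
holomorphic in $|\zeta|<q^\beta$ and bounded by $Mq^{\varepsilon m}$. Its value
at $\zeta=1$ is $e^{Q_1(x)}F(x)$. Since $Q_1\geq0$, Cauchy's estimate gives
\begin{equation}\label{eq:local}
\norm{F(x)-e^{-Q_1(x)}P_w(x-w)}\leq CMq^{(\varepsilon-\beta)m}
\qquad(x\in\K,\ |u-w|<\tau).
\end{equation}

\emph{Step 3: their norms.}
We have $p_i(y)=\sum_{\ell\cdot\nu=i}f_\nu y^\nu$, where $f_\nu$ are the Taylor
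coefficients of $F$ at $w$. For $i\leq m$ we have $|\nu|\leq m/L$. The polydisc
about $w$ with radii $rL\nu_j/(2C_0m)$ therefore lies in $\K_r$. Cauchy's
estimate, $t_j\geq Dm$ and $\nu_j!\leq\nu_j^{\nu_j}$ give
\[
\norm{f_\nu}^2\prod_j\frac{\nu_j!}{(2t_j)^{\nu_j}}\leq M^2\frac{b^{|\nu|}}{\nu!},
\qquad b=\frac{2C_0^2m}{r^2L^2D}.
\]
By \eqref{eq:counts},
\[
\sum_{i\leq m}\theta^i\norm{p_i}_{\mathbf t}^2
\leq M^2\exp\Bigl(b\sum_j\theta^{\ell_j}\Bigr)\leq M^2e^{Cm/L^2}.
\]
The term $t_j^iy_j^{2i}/i!$ has squared norm $4^{-i}\binom{2i}i\leq1$. Hence
\[
\sum_i\theta^i\norm{p'_i}_{\mathbf t}^2\leq\prod_j(1-\theta^{2\ell'_j})^{-1}\leq e^{CJ}.
\]
Lemma~\ref{lem:gauss}(ii) and the Cauchy--Schwarz inequality now give, for
large $L$, small $\delta$ and large $m$,
\[
\norm{P_w}_{\mathbf t}^2\leq(m+1)^24^{m/L}\theta^{-m}M^2e^{Cm/L^2+CJ}
\leq M^2q^{(1+2\varepsilon)m}=:M_1^2 .
\]

\emph{Step 4: gluing.}
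Define
\[
g_w(x)=e^{-t|u-w|^2-Q_1(x)}P_w(x-w),\qquad G=(t/\pi)^{n/2}\int_Wg_w\dd w .
\]
Raising the head bandwidths from $t/2$ to $t$ decreases
$\norm{P_w}_{\mathbf t}$. So Lemma~\ref{lem:gauss}(i), (iii) and
\eqref{eq:counts} give $\norm{g_w}_{k_t}\leq e^{CJ}M_1$. The integrand is
continuous in $w$, and $W$ lies in a cube of side $CR$. Thus
\[
\norm G_{k_t}\leq(CR\sqrt t)^ne^{CJ}M_1 .
\]
The first factor is $e^{o(m)}$, because $tR^2\leq m^{\ba}$ and
$n\leq C_Lm/(\log m)^2$. This proves the norm bound for small $\delta$.

Lemma~\ref{lem:gauss}(i) also gives $\norm{g_w(x)}\leq M_1e^{-t|u-w|^2/2}$.
For $x\in\K$, the ball $|w-u|<\tau$ lies in $W$, and
$(t/\pi)^{n/2}e^{-t|u-w|^2}$ is a probability density on $E$. We use
\eqref{eq:local} inside this ball and obtain
\begin{align*}
\norm{F(x)-G(x)}
&\leq CMq^{(\varepsilon-\beta)m}+(M+M_1)(t/\pi)^{n/2}\int_{|y|\geq\tau}e^{-t|y|^2/2}\dd y\\
&\leq CMq^{(\varepsilon-\beta)m}+(M+M_1)2^ne^{-t\tau^2/4}.
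\end{align*}
Since $t\tau^2\geq Am/C_L$, a large $A$ gives the error bound. Finally,
replace $G$ by its real part.
\end{proof}

\section{Overview of the main results}\label{sec:overview}

\begin{theorem}[Classification of radial kernels]\label{thm:main}
For every radial kernel and every $\alpha>0$,
\[
\ex=\begin{cases}
0&\text{if \eqref{S} fails},\\[2pt]
\dfrac{\alpha}{2\alpha+1}&\text{if \eqref{S} holds and \eqref{G} fails},\\[8pt]
\alpha&\text{if \eqref{S} and \eqref{G} hold}.
\end{cases}
\]
No learning algorithm has an exponent larger than $\alpha$, even for linear
targets under the law $\mu_1$.
\end{theorem}

The next theorem describes the effect of tuning the length scale.

\begin{theorem}[Gaussian and Matérn kernels]\label{thm:tuned}
\begin{enumerate}[label=(\roman*)]
\item Let $t_N\geq1$. The sequence $k_{t_N}$ has exponent $\alpha$ if
\begin{equation}\label{eq:tN}
t_N/\log N\to\infty\qquad\text{and}\qquad t_N/(\log N)^{2\alpha+1}\to0 .
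\end{equation}
Otherwise it has exponent $0$.
\item Fix $t>0$ and $0<c<1$. Let $k=k_t$, $\mu=\mu_1$, $h=0$ and
$F_*(x)=(1-cx_1)^{-1}$. There is $C$ such that, for large $N$ and every rule
for $\lambda$, the error at $X_0$ is at least $\exp(-C\log N/\log\log N)$ with
probability at least $1/3$.
\item Fix a Matérn order $\nu$, and let $\mu=\mu_1$ and $h=0$. There are a
polynomial target and $c>0$ with the following property. For large $N$ and
every rule for $\lambda$ and the scale $\sigma$, the error at $X_0$ is at least
$cN^{-\alpha/(2\alpha+1)}(\log N)^{-\alpha\nu}$ with probability at least $c$.
\end{enumerate}
\end{theorem}

Up to a fixed output vector, the target in (ii) is the elliptic solution
operator of \cite[Example~4.8]{AHRS}. Thus its non-membership in the Gaussian
RKHS reflects a real obstruction, and (i) says how to remove it.

For the upper bounds, consider the set on which the posterior variance is at
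most the ridge,
\[
U_\lambda=\bigl\{x:\ k(x,x)-\mathbf k(x)^\top(\Gm+N\lambda)^{-1}\mathbf k(x)\leq N\lambda\bigr\}.
\]
Let $\hat\lambda$ be the smallest element of
$\Lambda=\{2^{-i}:0\leq i\leq(\log N)^2\}$ with
$\Tr\Gm(\Gm+N\lambda)^{-1}\leq N/\log N$. Both are computed from the training
inputs alone.

\begin{theorem}[Distribution-free optimal rates]\label{thm:upper}
Assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item the inputs are bounded of order $\alpha$, and $k$ satisfies \eqref{S}
and \eqref{G};
\item the inputs are bounded of order $\alpha$, and $k=k_{t_N}$ with
\eqref{eq:tN};
\item the inputs are sub-Gaussian of order $\alpha>1$, and $k=k_{t_N}$ with
$t_N=(\log N)^2$.
\end{enumerate}
Let $0<\beta<\alpha$ and $\lambda=N^{-(2\beta+1)}$. There are $c,N_0>0$ and a
set $U$, depending on the training inputs, such that for $N\geq N_0$
\begin{equation}\label{eq:upper}
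\Prob(X_0\notin U)\leq N^{-c},\qquad
\Bigl(\EXP\int_U\norm{F_*-\hat F_\lambda}^2\dd\mu\Bigr)^{1/2}\leq2N^{-\beta}+3h .
\end{equation}
In cases (a) and (b) one may take $U=U_\lambda$. The numbers $c,N_0$ depend on
$\mu$ and $F_*$ only through the constants in Section~\ref{sec:setting}.
Moreover, for every $\beta<\alpha$,
\begin{equation}\label{eq:adaptive}
\norm{F_*(X_0)-\hat F_{\hat\lambda}(X_0)}=O_\Prob(N^{-\beta}+h\log N).
\end{equation}
\end{theorem}

With $k=k_*$, or with $t_N=\log N\log\log N$, the estimator in
\eqref{eq:adaptive} has no free parameter and is optimal for bounded inputs of
every order.

\begin{remark}[The exceptional set]
For $\beta>1/2$, no estimator satisfies \eqref{eq:upper} with $U=\X$ uniformly
in $\mu$. Take $\mu=(1-1/N)\delta_0+\delta_{e_1}/N$ and $F_*(x)=\pm x_1$. With
probability at least $1/4$ no sample equals $e_1$, and the mean squared error
is then at least $1/N$ for one of the signs.
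\end{remark}

For uniform affine models the exceptional set can be removed.

\begin{theorem}[Mean-square error]\label{thm:L2}
In Theorem~\ref{thm:upper}, let $\mu$ be the law of
$x(\xi)=\bar x+\sum_j\xi_j\psi_j$. Here $\bar x,\psi_j\in\B$, the $\xi_j$ are
independent and uniform on $[-1,1]$, and $\K$ is the range of $x(\xi)$.
Suppose that, for some $0<\theta<\kappa$,
\[
\sup_\xi\Bigl\lVert\sum_{j>n}\xi_j\psi_j\Bigr\rVert_\B=O(n^{-\kappa}),
\]
and that the mixing measure gives mass $O(N^{-b})$ to
$((\log N)^{1+2\theta},\infty)$ for every $b$. Then, for $0<\eta<1$ and large
$N$, with probability at least $1-\eta$,
\[
\norm{F_*-\hat F_\lambda}_{L^2(\mu;\Y)}\leq C\eta^{-1/2}(N^{-\beta}+h).
\]
\end{theorem}

The condition on the kernel holds for $k_*$ and for $t_N=\log N\log\log N$,
whatever $\kappa>0$ is. It holds for $t_N=(\log N)^2$ if $\kappa>1/2$. The
proof is given in Appendix~\ref{app:L2}.

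\section{Error analysis}\label{sec:error}

\subsection{Problem invariants}

For a set $\K$, take suprema over all finite families $z_1,\dots,z_n\in\K$,
with Gram matrix $\Gm$ and values $\mathbf F=(F_*(z_i))_i$:
\begin{align}
\Nc(\lambda)&=\sup\ \Tr\Gm(\Gm+n\lambda)^{-1},\notag\\
\Ac(\lambda)&=\sup\ \min_G\Bigl\{\frac1n\sum_i\norm{F_*(z_i)-G(z_i)}^2+\lambda\norm G_k^2\Bigr\}
=\sup\ \lambda\bigl\langle\mathbf F,(\Gm+n\lambda)^{-1}\mathbf F\bigr\rangle .\label{eq:A}
\end{align}
Neither quantity involves $\mu$. The function $\Nc$ is nonincreasing with
$\Nc(\lambda/2)\leq2\Nc(\lambda)$. The function $\Ac$ is nondecreasing with
$\Ac(2\lambda)\leq2\Ac(\lambda)$. The following estimate is proved in
Appendix~\ref{app:dim}.

\begin{proposition}[Effective dimension]\label{prop:dim}
Let $0<\beta<\alpha$. There is $C=C(\alpha,\beta,q,C_0)$ such that, for every
radial kernel, every $\K\subseteq\{[x]_\alpha\leq R\}$ and every $\lambda>0$,
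\[
\Nc(\lambda)\leq C\lambda^{-1/(2\beta+1)}\int\exp\bigl(C(tR^2)^{1/\ba}\bigr)\dd\rho(t).
\]
\end{proposition}

\subsection{General error estimate}

\begin{theorem}\label{thm:general}
If $\mu(\K)=1$ and $\lambda>0$, then
\[
\Prob(X_0\notin U_\lambda)\leq\frac{4\Nc(\lambda)}N,\qquad
\Bigl(\EXP\int_{U_\lambda}\norm{F_*-\hat F_\lambda}^2\dd\mu\Bigr)^{1/2}
\leq2\sqrt{\Ac(\lambda)}+3h .
\]
Moreover, $\Prob(X_0\notin U_{\hat\lambda})\leq4/\log N$ for $N\geq2$.
\end{theorem}

\begin{proof}
Let $\Gm_+$ be the Gram matrix of $X_0,\dots,X_N$, and put
$H=H(\lambda)=\Gm_+(\Gm_++N\lambda)^{-1}$. Let $y_0=F_h(X_0)$ and
$\mathbf y=(y_0,\dots,y_N)$. Let $V$ be the posterior variance at $X_0$.
Block inversion gives
\[
H_{00}=\frac V{V+N\lambda},\qquad
[(I-H)\mathbf y]_0=(1-H_{00})\bigl(y_0-\hat F_\lambda(X_0)\bigr).
\]
Thus $X_0\in U_\lambda$ if and only if $H_{00}\leq1/2$. We have
$N\lambda=(N+1)\lambda'$ with $\lambda/2\leq\lambda'\leq\lambda$.
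Exchangeability gives $\EXP H_{00}=\EXP\Tr H/(N+1)\leq2\Nc(\lambda)/N$, and
Markov's inequality proves the first claim.

Let $\mathbf F=(F_*(X_i))_{i=0}^N$. Since $0\preceq I-H\preceq I$,
\[
\norm{(I-H)\mathbf y}\leq\langle\mathbf F,(I-H)\mathbf F\rangle^{1/2}+h\sqrt{N+1}
\leq\sqrt{N+1}\bigl(\sqrt{\Ac(\lambda')}+h\bigr).
\]
By exchangeability,
$\EXP\norm{[(I-H)\mathbf y]_0}^2\leq(\sqrt{\Ac(\lambda)}+h)^2$. When
$X_0\in U_\lambda$, the error at $X_0$ is at most
$h+2\norm{[(I-H)\mathbf y]_0}$. This proves the second claim.

Let $\lambda_+$ be the smallest element of $\Lambda$ with
$\Tr H(\lambda)\leq1+N/\log N$. It is a symmetric function of $X_0,\dots,X_N$.
The eigenvalues of $\Gm$ and $\Gm_+$ interlace, so $\lambda_+\leq\hat\lambda$.
Hence
\[
\EXP H_{00}(\hat\lambda)\leq\EXP H_{00}(\lambda_+)
\leq\frac{1+N/\log N}{N+1}\leq\frac2{\log N},
\]
and Markov's inequality gives the last claim.
\end{proof}

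\subsection{Learning analytic operators with radial kernels}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In cases (a) and (b), put $R=R_0$ and $D=1$. In case (c), put
$R=2R_0\sqrt{\log N}$ and $D=(\log N)^{1/(2\alpha-1)}$. Replace $\K$ by
$\K\cap\{[x]_\alpha\leq R\}$. On $\K_r$ the target is then bounded by
$M=N^{o(1)}$. We claim that, for every $0<\beta<\alpha$ and large $N$,
\begin{equation}\label{eq:inv}
\Nc(\lambda)\leq\lambda^{-1/(2\beta+1)},\qquad
\Ac(\lambda)\leq\lambda^{2\beta/(2\beta+1)}
\qquad(N^{-\ba}\leq\lambda\leq N^{-1/2}).
\end{equation}
Fix $\beta<\beta'<\alpha$. The integral in Proposition~\ref{prop:dim} is
finite in case (a), by \eqref{G}. It is $N^{o(1)}$ in the other cases, because
$t_NR^2=o((\log N)^{\ba})$. The proposition with $\beta'$ gives the first
bound.

For the second bound, apply Theorem~\ref{thm:approx} with $\beta'$, with
$R_1=2R_0$, and with
\[
m=\Bigl\lceil\frac{\log_q(1/\lambda)}{2\beta'+1}\Bigr\rceil\asymp\log N .
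\]
For every $t$ in the interval $Z$ defined by \eqref{eq:window}, the quantity
\eqref{eq:A} for the kernel $k_t$ satisfies
\[
\Ac_t(\lambda)\leq M^2q^{6\varepsilon m}(q^{-2\beta'm}+\lambda q^m)
\leq CM^2q^{6\varepsilon m}\lambda^{2\beta'/(2\beta'+1)} .
\]
In cases (b) and (c), $t_N\in Z$ for large $N$, and a small $\varepsilon$
gives the claim.

In case (a), use \eqref{S} with $T=Am$ and a sufficiently small parameter. It
gives $\rho(Z)\geq q^{-\varepsilon m}$ for large $m$. We have
$\Gm\succeq\int_Z\Gm_t\dd\rho(t)$, and matrix inversion is operator decreasing
and operator convex. The last expression in \eqref{eq:A} therefore yields
\[
\Ac(\lambda)\leq\sup_{t\in Z}\Ac_t\bigl(\lambda/\rho(Z)\bigr)
\leq q^{\varepsilon m}\sup_{t\in Z}\Ac_t(\lambda).
\]
This proves \eqref{eq:inv}. The bound on $\Ac$ did not use \eqref{G}.

For $\lambda=N^{-(2\beta+1)}$, the bounds \eqref{eq:inv} with $\beta'$ and
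with $\beta$ give $\Nc(\lambda)\leq N^{(2\beta+1)/(2\beta'+1)}$ and
$\Ac(\lambda)\leq N^{-2\beta}$. Theorem~\ref{thm:general} now proves
\eqref{eq:upper} in cases (a) and (b). In case (c), all $N+1$ inputs lie in
$\K$ except with probability $2(N+1)N^{-4}$. Apply Theorem~\ref{thm:general}
conditionally on this event. Take $U=U_\lambda\cap\K$ if all training inputs
lie in $\K$, and $U=\emptyset$ otherwise.

For \eqref{eq:adaptive}, condition in the same way and put
$\lambda_*=(N/\log N)^{-(2\beta'+1)}$. By \eqref{eq:inv},
$\Nc(\lambda_*)\leq N/\log N$, so $\hat\lambda\leq2\lambda_*$. Sum the squared
error bound of Theorem~\ref{thm:general} over all $\lambda\in\Lambda$ with
$\lambda\leq2\lambda_*$. This gives
\[
\EXP\int_{U_{\hat\lambda}}\norm{F_*-\hat F_{\hat\lambda}}^2\dd\mu
\leq C(\log N)^2\bigl((N/\log N)^{-2\beta'}+h^2\bigr).
\]
Since $\Prob(X_0\notin U_{\hat\lambda})\to0$, the claim follows.
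\end{proof}

\subsection{Learning solution operators of elliptic PDEs}

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron, with volume
normalized to one. Let $f\in H^{-1}(\Omega)$ and $\Y=H_0^1(\Omega)$. Denote by
$y(a)\in\Y$ the solution of $-\nabla\cdot(a\nabla y)=f$. In the next theorem,
the kernel is evaluated at the $L^2(\Omega)$ distance between inputs.

\begin{theorem}[Elliptic PDEs]\label{thm:pde}
\begin{enumerate}[label=(\roman*)]
\item Let $s>0$ and $a_{\min}>0$. Let $\mu$ be any law on a bounded subset of
$C^s(\overline\Omega)$ on which $a\geq a_{\min}$. Then cases (a) and (b) of
Theorem~\ref{thm:upper} apply to $a\mapsto y(a)$, with $\alpha=s/d$.
\item Let $x$ be a Gaussian field with paths in $C^s(\overline\Omega)$, $s>d$.
Then case (c) applies to $x\mapsto y(e^x)$, with $\alpha=s/d$.
\item Let $\Omega=(0,1)^2$ and
$a(z)=1.89+\sum_{p\geq1}\xi_p\,p^{-9/5}\sin(\pi pz_1)$, with $\xi_p$
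independent and uniform on $[-1,1]$. The Gaussian kernel with
$t_N=(\log N)^2$ satisfies the mean-square bound of Theorem~\ref{thm:L2} for
every $\beta<13/10$.
\end{enumerate}
\end{theorem}

Part (iii) is the test problem of \cite[Section~7.2]{AHRS} with infinitely
many parameters. Its exponent equals the one that \cite{CDS} guarantees for
best $N$-term Legendre approximation.

\begin{proof}
The map $a\mapsto y(a)$ is holomorphic on the set of complex
$a\in L^\infty(\Omega)$ with $\operatorname{ess\,inf}\operatorname{Re}a>0$.
There it is bounded by
$\norm f_{H^{-1}}/\operatorname{ess\,inf}\operatorname{Re}a$
\cite[Section~2]{CDS}. This gives Assumption~\ref{as:target} for the
$L^\infty$ norm in all three parts. In (ii) we take $r=1$, and in (iii) we use
$\sum_pp^{-9/5}<1.883$.

For (i) and (ii), let $\X=L^2(\Omega)$ and $\B=L^\infty(\Omega)$. Refine a
triangulation repeatedly by Freudenthal's subdivision. Each simplex has $2^d$
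children of equal volume, and diameters at level $l$ are $O(2^{-l})$. Let $V_l$
consist of the discontinuous piecewise polynomials of degree at most
$\lfloor s\rfloor$ at level $l$. The $L^2$ projections onto $V_l$ are
uniformly bounded on $L^\infty$, by affine equivalence. By Taylor's theorem,
the component of $a$ in $V_l\ominus V_{l-1}$ has supremum norm at most
$C2^{-sl}\norm a_{C^s}$.

The space $V_l\ominus V_{l-1}$ is an orthogonal sum of $n\asymp2^{dl}$ spaces
of one fixed dimension, each supported in a parent simplex. Their orthonormal
bases are bounded by $C\sqrt n$. For each position in these local bases,
combine the $n$ functions by an orthogonal matrix with entries at most
$\sqrt{2/n}$ in modulus, such as the discrete cosine transform. The supports
are disjoint, so the resulting orthonormal basis is uniformly bounded. Thus
Assumption~\ref{as:space} holds with $q=2^d$, and
$[a]_{s/d}\leq C\norm a_{C^s}$. This proves (i), and (ii) follows from
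Fernique's theorem.

For (iii), let $x=a-1.89$ and $e_p=\sqrt2\sin(\pi pz_1)$. Let $\X$ be the
closed span of the $e_p$ and $\B=\X\cap L^\infty$, and use dyadic blocks. By
Bernstein's inequality, $\norm{x^{(l)}}_\infty$ is at most twice the maximum
of $|x^{(l)}|$ over $C2^l$ equispaced points. Hoeffding's inequality then
gives
\[
\mu\bigl(\norm{x^{(l)}}_\infty>u2^{-13l/10}\bigr)\leq C2^le^{-cu^2}.
\]
A union bound over $l$ shows that the inputs are sub-Gaussian of every order
$\alpha<13/10$. Theorem~\ref{thm:L2} applies with $\kappa=4/5$ and
$\theta=1/2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Throughout this section, $h=0$ and $\mu=\mu_R$ is the Hilbert cube law of
Example~\ref{ex:cube}.

\begin{lemma}\label{lem:geom}
There is $c_\alpha>0$ such that, with probability tending to one,
\begin{align}
\sum_{j\geq2}(X_{i,j}-X_{i',j})^2&\geq c_\alpha R^2(\log N)^{-2\alpha}
\qquad(0\leq i<i'\leq N),\label{eq:sep}\\
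\bigl(\langle X_i,X_{i'}\rangle\bigr)_{i,i'=1}^N&\succeq\tfrac16R^2N^{-6\alpha}I .\label{eq:lin}
\end{align}
\end{lemma}

\begin{proof}
The variables $(\xi_j-\xi'_j)^2$ lie in $[0,4]$ and have mean $2/3$. By
Hoeffding's inequality, their sum over $2\leq j\leq J+1$ is below $J/3$ with
probability at most $e^{-J/72}$. Take $J=\lceil216\log N\rceil$ and a union
bound to get \eqref{eq:sep}.

Next let $J=N^3$, and let $\boldsymbol\xi_j\in\mathbb R^N$ collect the $j$th
normalized coordinates of the training inputs. The matrix
$J^{-1}\sum_{j\leq J}\boldsymbol\xi_j\boldsymbol\xi_j^\top-I/3$ has expected
squared Frobenius norm at most $1/N$. So, with probability tending to one, the
matrix in \eqref{eq:lin} dominates $Jb_J^2I/6$.
\end{proof}

\subsection{Kernels with too few short scales}

\begin{proposition}\label{prop:zero}
Consider radial kernels with mixing measures $\rho_N$. Suppose that there are
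$t_0,c_0,A,\delta>0$ such that, for infinitely many $N$,
\[
\rho_N([t_0,\infty))\geq c_0,\qquad
\rho_N\bigl((A\log N,\ \delta(\log N)^{\ba})\bigr)\leq N^{-6\alpha-2}.
\]
Then $\ex=0$.
\end{proposition}

We use the Remez inequality \cite[Theorem~5.1.1]{BE} in the following form.
Suppose that a polynomial of degree $n$ is bounded by $1$ on a fraction
$1-\eta$ of an interval. Then it is bounded by
$((1+\sqrt\eta)/(1-\sqrt\eta))^n$ on the whole interval.

\begin{proof}
Fix $0<\gamma<1$, and choose $R$ with $\delta c_\alpha R^2\geq6\alpha+2$. Let
$F_*(x)=(1-cx_1/R)^{-1}$, where $c\in(1/2,1)$ will be chosen last. Work along
the given values of $N$. Condition on the training data and on all coordinates
of $X_0$ except the first, $R\xi$, and assume \eqref{eq:sep} and
\eqref{eq:lin}.

Keeping only the linear term of $e^{2t_0\langle x,x'\rangle}$ shows that
$\Gm_{t_0}\succeq c'N^{-6\alpha}I$. The same bound holds for all $t\geq t_0$,
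because $\Gm_t$ is the entrywise product of $\Gm_{t_0}$ with $\Gm_{t-t_0}$,
which has unit diagonal. Hence, for every $\lambda\geq0$,
\[
\hat F_\lambda=\sum_ia_ik(\cdot,X_i)\qquad\text{with}\quad\sum_i|a_i|=O(N^{6\alpha+1}).
\]
For $t\geq\delta(\log N)^{\ba}$, \eqref{eq:sep} gives
$k_t(X_0,X_i)\leq N^{-6\alpha-2}$. Together with the hypothesis, this shows
that $\hat F_\lambda(X_0)=g(\xi)+O(1/N)$, where $g$ collects the bandwidths
$t\leq A\log N$. The function $g$ is entire, and
\[
|g(z)|\leq O(N^{6\alpha+1})\exp(AR^2|z|^2\log N).
\]
Apply Cauchy's estimate on $|z|=4$. For large $N$, the Taylor polynomial $p$
of $g$ of degree $n=\lceil C_1\log N\rceil$ is within $1/N$ of $g$ on
$[-1,1]$. The constant $C_1$ does not depend on $c$.

The polynomial $P(\xi)=1-(1-c\xi)p(\xi)$ satisfies $P(1/c)=1$. Let $E$ be the
set of $\xi\in[-1,1]$ at which the error is at most $N^{-\gamma}$. On $E$ we
have $|P|\leq3N^{-\gamma}$ for large $N$. If $E$ filled a fraction $1-\eta$ of
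$[-1,1/c]$, the Remez inequality would give
\[
1\leq3N^{-\gamma}\Bigl(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Bigr)^{n+1}.
\]
This is false for large $N$ if $\eta=\eta(\gamma,C_1)$ is small. Now choose
$c$ so close to $1$ that $E$ must omit a fraction $\eta/2$ of $[-1,1]$. The
error then exceeds $N^{-\gamma}$ with probability at least $\eta/2-o(1)$. Thus
$\ex\leq\gamma$, and $\gamma$ was arbitrary.
\end{proof}

\subsection{Kernels with too many short scales}

\begin{proposition}\label{prop:rough}
Let $p\geq1$ be an integer, $\Y=\X$ and $F_*(x)=x_1\cdots x_{p-1}\,x$. Suppose
that $\Gm\succeq\theta I$ with $\theta>0$, and that
$|\phi^{(p)}(u)|\leq\theta'u^{-p}$ for $0<u\leq4\sum_jb_j^2$. Then, for every
$\lambda\geq0$,
\[
\mu\Bigl(\norm{F_*-\hat F_\lambda}\geq c\,(1+N\theta'/\theta)^{-\alpha/\ba}\Bigr)\geq2^{-p-1},
\]
where $c>0$ depends only on $\alpha,R,p$.
\end{proposition}

\begin{proof}
For $j\geq p$ let $S=\{1,\dots,p-1,j\}$. Let $D_j$ take the odd part of a
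function in each coordinate of $S$. It is a signed average over the $2^p$ sign
changes of these coordinates, each of which preserves $\mu$. The $j$th
component $F_j=\prod_{i\in S}x_i$ of the target satisfies $D_jF_j=F_j$.

For $f\in\Hs_k$ we have $D_jf(x)=\langle f,\Psi(x)\rangle_k$, where
\[
\langle\Psi(x),\Psi(x')\rangle_k=\int e^{-tu}\prod_{i\in S}
\frac{e^{-t(x_i-x'_i)^2}-e^{-t(x_i+x'_i)^2}}2\dd\rho(t),
\qquad u=\sum_{i\notin S}(x_i-x'_i)^2 .
\]
Each factor is at most $2tb_i^2$ in modulus, so the integral is bounded by
$Cb_j^2\theta'u^{-p}$. The sum $u$ contains at least $4p+1$ of the first
$5p+1$ coordinates. Hence $\EXP u^{-2p}\leq C$ for independent $x,x'$,
uniformly in $j$. Bounding the operator norm of $\EXP\,\Psi\otimes\Psi$ by its
Hilbert--Schmidt norm gives
\[
\norm{D_jf}_{L^2(\mu)}^2\leq Cb_j^2\theta'\norm f_k^2 .
\]
The $j$th component $\hat F_j$ of the estimator satisfies
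$\norm{\hat F_j}_k^2\leq\theta^{-1}\sum_iF_j(X_i)^2\leq CNb_j^2/\theta$.
Therefore $\norm{D_j\hat F_j}_{L^2(\mu)}\leq Cb_j^2(N\theta'/\theta)^{1/2}$.

Suppose that the error is below $\varepsilon$ on a set $E$ with
$\mu(E)>1-2^{-p-1}$. The intersection $E_j$ of its $2^p$ images under the sign
changes is invariant, and $\mu(E_j)\geq1/2$. Since $\prod_{i\in S}\xi_i$ has
no atom at zero, $\norm{F_j}_{L^2(E_j)}\geq c'b_j$. Consequently
\[
\norm{F_j-\hat F_j}_{L^2(E)}\geq\norm{F_j-D_j\hat F_j}_{L^2(E_j)}
\geq c'b_j-Cb_j^2(N\theta'/\theta)^{1/2}.
\]
The right side is at least $c'b_j/2$ for $j\geq J=C'(1+N\theta'/\theta)^{1/\ba}$.
Squaring and summing over these $j$ gives $\varepsilon^2\geq c''J^{-2\alpha}$.
\end{proof}

To apply this, put $T_N=C_\alpha R^{-2}(\log N)^{\ba}$ with
$C_\alpha=2/c_\alpha$. Under \eqref{eq:sep}, the off-diagonal entries of
$\Gm_t$ are at most $N^{-2}$ for $t\geq T_N$. So, with probability tending to
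one, simultaneously for all radial kernels,
\begin{equation}\label{eq:nugget}
\Gm\succeq\tfrac12\rho([T_N,\infty))\,I .
\end{equation}

\subsection{Proofs of the classification theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{No algorithm exceeds $\alpha$.}
Let $\mu=\mu_1$. Let the target be a block-diagonal orthogonal operator $O$ on
$\X$ whose dyadic blocks are independent and Haar distributed. Choose $l$ with
$2N\leq2^l<4N$. Let $\Pi$ project onto the vectors of block $l$ that are
orthogonal to all training inputs. Given the inputs, $O$ and $O(I-2\Pi)$ have
the same law and produce the same data. Their values at $X_0$ differ by
$2|\Pi X_0|$. Any algorithm therefore errs by at least $|\Pi X_0|$ with
conditional probability at least $1/2$.

Since $\Pi$ has rank at least $N$, we have $\EXP|\Pi X_0|^2\geq cN^{-2\alpha}$.
Also $|\Pi X_0|^2\leq N^{-2\alpha}$. So the error is at least $c'N^{-\alpha}$
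with probability at least $c'$. By the reverse Fatou lemma, there is a fixed
$O$ for which this has probability at least $c'/2$ for infinitely many $N$.

\emph{Both conditions hold.}
Theorem~\ref{thm:upper} and the previous step give $\ex=\alpha$.

\emph{Condition \eqref{S} fails.}
There are $\delta>0$ and arbitrarily large $T$ with
$\rho([T,\delta T^{\ba}])<e^{-\delta T}$. For such $T$ put
$N=\lfloor e^{\delta T/(6\alpha+2)}\rfloor$. Then $T\asymp\log N$ and
$e^{-\delta T}\leq N^{-6\alpha-2}$. Proposition~\ref{prop:zero} gives $\ex=0$.

\emph{Condition \eqref{S} holds and \eqref{G} fails.}
For $\lambda=1/N$ we have $U_\lambda=\X$. Theorem~\ref{thm:general} and the
bound on $\Ac$ in \eqref{eq:inv} give $\ex\geq\alpha/\ba$.

Conversely, since \eqref{G} fails, there are $A$ and arbitrarily large $T$
with $\rho([T,\infty))\geq\exp(-AT^{1/\ba})$. Fix $\gamma>0$ and take $R$ so
large that $A(C_\alpha R^{-2})^{1/\ba}\leq\gamma$. For each such $T$, let $N$
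be the largest integer with $T_N\leq T$. Then \eqref{eq:nugget} gives
$\Gm\succeq\frac12(N+1)^{-\gamma}I$. Every radial kernel satisfies
$|\phi'(u)|\leq1/u$. Proposition~\ref{prop:rough} with $p=1$, where the target
is the identity, gives $\ex\leq(1+\gamma)\alpha/\ba$. Let $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
(i) Under \eqref{eq:tN}, use Theorem~\ref{thm:upper} and the last assertion of
Theorem~\ref{thm:main}. Otherwise, $t_N\leq A\log N$ or
$t_N\geq\delta(\log N)^{\ba}$ along a subsequence, and
Proposition~\ref{prop:zero} applies.

(ii) Follow the proof of Proposition~\ref{prop:zero}, with $g$ equal to the
whole estimator. Now $|g(z)|\leq O(N^{6\alpha+1})e^{t|z|^2}$. Cauchy's estimate
on $|z|=\sqrt{\log N}$ shows that degree $n=O(\log N/\log\log N)$ suffices for
accuracy $1/N$. If the error is at most $\varepsilon$ on half of $[-1,1]$, the
Remez inequality gives $1\leq2(\varepsilon+1/N)e^{O(n)}$. This proves the
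claim.

(iii) Fix an integer $p>\nu$. From \eqref{eq:matern} we get
$\rho([T,\infty))\geq c\min(1,\sigma)^\nu T^{-\nu}$ for $T\geq1$. We also get
\[
|\phi^{(p)}(u)|=\int t^pe^{-tu}\dd\rho(t)\leq C\min\{u^{-p},\ \sigma^\nu u^{\nu-p}\}.
\]
By \eqref{eq:nugget}, Proposition~\ref{prop:rough} applies with
$\theta'/\theta\leq CT_N^\nu\leq C'(\log N)^{\ba\nu}$, simultaneously for all
$\sigma>0$.
\end{proof}

\appendix

\section{Effective-dimension estimate}\label{app:dim}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
Replacing $x$ by $x/R$ and $t$ by $tR^2$, we may assume $R=1$. Then $|x|\leq C$
on $\K$. For an integer $T\geq1$ and $T-1\leq t<T$, write
\[
k_t(x,x')=g(x)g(x')\,e^{-T|x|^2-T|x'|^2}e^{2t\langle x,x'\rangle},
\qquad g(x)=e^{(T-t)|x|^2}.
\]
We have $e^{2t\langle x,x'\rangle}\preceq e^{2T\langle x,x'\rangle}$. The
Cauchy--Schwarz inequality in the power series of $g$ gives
$g(x)g(x')\preceq e\cdot e^{|x|^2|x'|^2}$. Therefore
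$k\preceq\sum_{T,i,\nu}f_{T,i,\nu}\otimes f_{T,i,\nu}$, where
\[
f_{T,i,\nu}(x)=\Bigl(e\,\rho([T-1,T))\frac{(2T)^{|\nu|}}{i!\,\nu!}\Bigr)^{1/2}
|x|^{2i}x^\nu e^{-T|x|^2}.
\]
Here $i\geq0$, and $\nu$ runs over finitely supported multi-indices.

Fix $\beta<\alpha_1<\alpha<\alpha_2$ and $p=1/(2\beta)$. For given $T$, put
$J=T^{1/\ba}$ and
\[
\gamma_j=1+\min\bigl\{(q^l/J)^{2\alpha_1},\ (q^l/J)^{2\alpha_2}\bigr\}\qquad(j\in I_l).
\]
For $x\in\K$ we have $T\sum_j(\gamma_j-1)x_j^2\leq CTJ^{-2\alpha}=CJ$. Summing
the exponential series gives
\begin{equation}\label{eq:feat}
\sum_{i,\nu}2^i\gamma^\nu f_{T,i,\nu}(x)^2\leq C\rho([T-1,T))\,e^{CJ}.
\end{equation}
The quantity $-\log(1-\gamma_j^{-p})$ is at most $C(1+\log(J/q^l))$ if $q^l<J$,
and at most $C(q^l/J)^{-\alpha_1/\beta}$ otherwise. Since $\#I_l\leq C_0q^l$
and $\alpha_1>\beta$,
\begin{equation}\label{eq:wts}
\sum_\nu(\gamma^\nu)^{-p}=\prod_j(1-\gamma_j^{-p})^{-1}\leq e^{CJ}.
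\end{equation}
Give $f_{T,i,\nu}$ the weight $\omega=e^{C_1J}2^i\gamma^\nu$, with $C_1$
large. By \eqref{eq:wts} and \eqref{eq:feat}, the sums over all features
satisfy
\[
\sum\omega^{-p}\leq C,\qquad
\sup_\K\sum\omega f^2\leq\Theta:=C\int\exp(Ct^{1/\ba})\dd\rho(t).
\]
Split the features according to whether $\omega\leq\omega_0$. For $n$ points
of $\K$ this gives $\Gm\preceq\Gm_1+\Gm_2$, with
$\operatorname{rank}\Gm_1\leq C\omega_0^p$ and $\Tr\Gm_2\leq n\Theta/\omega_0$.
By Weyl's inequalities,
\[
\Tr\Gm(\Gm+n\lambda)^{-1}\leq C\omega_0^p+\frac{\Theta}{\omega_0\lambda}.
\]
Take $\omega_0=\lambda^{-1/(1+p)}$ and note that $p/(1+p)=1/(2\beta+1)$.
\end{proof}

\section{Removing the exceptional set}\label{app:L2}

We use the following moment inequality \cite{CW}. There is an absolute
constant $C$ such that $\norm P_{L^4}\leq C^i\norm P_{L^2}$ for every real
polynomial $P$ of degree at most $i$, under the uniform law on a convex body
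of any dimension. It extends to $\Y$-valued polynomials by Minkowski's
inequality, and to uniform limits of such polynomials.

\begin{proof}[Proof of Theorem~\ref{thm:L2}]
Put $g=F_*-\hat F_\lambda$. We first show that, uniformly in the training
data,
\begin{equation}\label{eq:L4}
\norm g_{L^4(\mu)}\leq N^{o(1)}\bigl(\norm g_{L^2(\mu)}+N^{-\alpha-1}\bigr).
\end{equation}
The set $\K$ is bounded, so $\hat F_\lambda=\sum_ia_ik(\cdot,X_i)$ with
$\sum_i\norm{a_i}\leq C/\lambda$. Discarding the bandwidths above
$(\log N)^{1+2\theta}$ changes $g$ by $O(N^{-\alpha-1})$. Call the result
$\tilde g$, and put $r_N=(\log N)^{-\theta}$. Since
$|k_t(z,X_i)|\leq e^{t|\operatorname{Im}z|^2}$, the map $\tilde g$ is
holomorphic and bounded by $N^C$ on $\K_{r_N}$.

Choose $\theta/\kappa<\gamma<1$ and $n=\lceil(\log N)^\gamma\rceil$. Write
$x(\xi)=u+v$ with $u=\bar x+\sum_{j\leq n}\xi_j\psi_j$. For a small constant
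$c'>0$, the point $u+\zeta v$ stays in $\K_{r_N}$ under two conditions:
$\xi_1,\dots,\xi_n$ lie in the Bernstein ellipse of parameter
$\sigma=1+c'r_N/n$, and $|\zeta|\leq\omega=c'r_Nn^\kappa$. Note that $\omega$
grows like a positive power of $\log N$.

Expand $\tilde g(u+\zeta v)$ in powers $\zeta^i$ and in Chebyshev polynomials
of multidegree $\nu$ in $\xi_1,\dots,\xi_n$. Each coefficient is a continuous
polynomial of degree $i$ in $v$, bounded by $2^nN^C\omega^{-i}\sigma^{-|\nu|}$.
Moreover, $2^n(1-1/\sigma)^{-n}=N^{o(1)}$. Set $\zeta=1$ and keep the terms
with
\[
i\leq i_0=\frac{C_2\log N}{\log\log N},\qquad
\max_j\nu_j\leq J=\lceil(\log N)^{\theta+3}\rceil .
\]
For large $C_2$ this gives $P$ with $\sup_\xi\norm{g-P}=O(N^{-\alpha-1})$.

Let $\EXP'$ and $\EXP''$ denote integration over $(\xi_j)_{j\leq n}$ and
$(\xi_j)_{j>n}$. Expanding in Legendre polynomials gives
$\sup\EXP''\norm P^2\leq(J+1)^{2n}\norm P_{L^2}^2$. The moment inequality in
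the variables $(\xi_j)_{j>n}$ then gives
\[
\norm P_{L^4}^4\leq C^{4i_0}\,\EXP'\bigl(\EXP''\norm P^2\bigr)^2
\leq C^{4i_0}(J+1)^{2n}\norm P_{L^2}^4=N^{o(1)}\norm P_{L^2}^4 .
\]
This proves \eqref{eq:L4}.

By \eqref{eq:upper} and Markov's inequality, with probability at least
$1-\eta/2-N^{-c/2}$ we have $\mu(\X\setminus U)\leq N^{-c/2}$ and
$\int_U\norm g^2\dd\mu\leq2\eta^{-1}(2N^{-\beta}+3h)^2$. On this event,
\[
\norm g_{L^2}^2\leq\int_U\norm g^2\dd\mu+N^{-c/4}\norm g_{L^4}^2
\leq\int_U\norm g^2\dd\mu+N^{-c/4+o(1)}\bigl(\norm g_{L^2}^2+N^{-2\alpha-2}\bigr).
\]
For large $N$, the term with $\norm g_{L^2}^2$ is absorbed into the left side.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADM1} B.~Adcock, N.~Dexter and S.~Moraga, \emph{Optimal approximation
of infinite-dimensional holomorphic functions II: recovery from i.i.d.\
pointwise samples}, arXiv:2310.16940.

\bibitem{ADM2} B.~Adcock, N.~Dexter and S.~Moraga, \emph{Optimal deep learning
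of holomorphic operators between Banach spaces}, arXiv:2406.13928.

\bibitem{ADPZ} A.~Agarwala, A.~Das, R.~Panigrahy and Q.~Zhang, \emph{Learning
the gravitational force law and other analytic functions}, arXiv:2005.07724.

\bibitem{AHRS} G.~S. Alberti, M.~Holzleitner, L.~Rosasco and M.~Santacesaria,
\emph{Kernel-based learning of analytic operators and parametric PDEs},
arXiv:2611.09612.

\bibitem{BDHO} P.~Batlle, M.~Darcy, B.~Hosseini and H.~Owhadi, \emph{Kernel
methods are competitive for operator learning}, J. Comput. Phys., 496 (2024).

\bibitem{BE} P.~Borwein and T.~Erdélyi, \emph{Polynomials and Polynomial
Inequalities}, Springer, 1995.

\bibitem{BFN} S.~Brugiapaglia, N.~R. Franco and N.~H. Nelsen, \emph{A short
tour of operator learning theory: convergence rates, statistical limits, and
open questions}, arXiv:2603.00819.

\bibitem{CW} A.~Carbery and J.~Wright, \emph{Distributional and $L^q$ norm
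inequalities for polynomials over convex bodies in $\mathbb R^n$}, Math. Res.
Lett., 8 (2001), pp.~233--248.

\bibitem{CD} A.~Cohen and R.~DeVore, \emph{Kolmogorov widths under holomorphic
mappings}, IMA J. Numer. Anal., 36 (2016), pp.~1--12.

\bibitem{CDS} A.~Cohen, R.~DeVore and C.~Schwab, \emph{Analytic regularity and
polynomial approximation of parametric and stochastic elliptic PDEs}, Anal.
Appl., 9 (2011), pp.~11--47.

\bibitem{FHW} G.~E. Fasshauer, F.~J. Hickernell and H.~Woźniakowski, \emph{On
dimension-independent rates of convergence for function approximation with
Gaussian kernels}, SIAM J. Numer. Anal., 50 (2012), pp.~247--271.

\bibitem{FW} J.~Forster and M.~K. Warmuth, \emph{Relative expected
instantaneous loss bounds}, J. Comput. System Sci., 64 (2002), pp.~76--102.

\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari,
\emph{Linearized two-layers neural networks in high dimension}, Ann. Statist.,
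49 (2021), pp.~1029--1054.

\bibitem{HWZ} L.~D. Hoang, S.~Wang and J.~Zech, \emph{Minimax operator learning
for holomorphic maps between Hilbert spaces}, arXiv:2610.07295.

\bibitem{KO} T.~Karvonen and C.~J. Oates, \emph{Why not to use the Gaussian
kernel}, arXiv:2608.26974.

\bibitem{LR} T.~Liang and A.~Rakhlin, \emph{Just interpolate: kernel
``ridgeless'' regression can generalize}, Ann. Statist., 48 (2020),
pp.~1329--1347.

\bibitem{MS} V.~Maz'ya and G.~Schmidt, \emph{Approximate Approximations},
American Mathematical Society, 2007.

\bibitem{MVZ} J.~Mourtada, T.~Vaškevičius and N.~Zhivotovskiy,
\emph{Distribution-free robust linear regression}, Math. Stat. Learn., 4
(2021), pp.~253--292.

\bibitem{RWZ} N.~Reinhardt, S.~Wang and J.~Zech, \emph{Statistical learning
theory for neural operators}, arXiv:2412.17582.

\bibitem{Sch} I.~J. Schoenberg, \emph{Metric spaces and completely monotone
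functions}, Ann. of Math., 39 (1938), pp.~811--841.

\bibitem{VZ} A.~W. van der Vaart and J.~H. van Zanten, \emph{Adaptive Bayesian
estimation using a Gaussian random field with inverse Gamma bandwidth}, Ann.
Statist., 37 (2009), pp.~2655--2675.

\end{thebibliography}
\end{document}
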